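\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\nbradj}{\textsc{NbrAdjust}}
\newcommand{\reorder}{\textsc{Reorder}}
\newcommand{\correct}{\textsc{Correct}}
\newcommand{\exchange}{\textsc{Exchange}}
\newcommand{\dispatch}{\textsc{Dispatch}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\begin{document}

\title{The optimal imbalance ratio for range-partitioned data\\
with one balancing step per update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Range partitioning stores ordered keys on $n$ nodes so that range
queries are easy, but skewed updates force keys to migrate. With
constant amortized data movement, the recursive algorithm of Ganesan,
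Bawa and Garcia-Molina keeps the ratio of the maximum to the minimum
load within 4.237. Chawachat and Fakcharoenphol obtained 7.464 with a
single balancing step, affecting at most three nodes, per update. In
their cost model, where a central server supplies global information,
we obtain ratio 2 with a single such step and constant amortized cost.
More generally, for every integer $r\ge1$, a deterministic algorithm
attains ratio $1+1/r$, affects at most $2r+1$ nodes per insertion or
deletion, and has amortized cost $O(\min\{r,n\})$. We prove that no
smaller ratio is possible with $2r+1$ affected nodes, and that no
asymptotically smaller cost is possible at this ratio. As in the earlier
work, the ratio is defined up to an additive constant. Ours is
independent of $n$ and $r$, but very large.
\end{abstract}

\section{Introduction}

A system that answers range queries usually gives each of its $n$ nodes
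an interval of the key space. Insertions and deletions may concentrate
in a few intervals, so the intervals have to be revised. A good
algorithm keeps the loads close to each other, moves few keys in total,
and disturbs few nodes after any one update.

Ganesan, Bawa and Garcia-Molina~\cite{GBG} met the first two
requirements with two primitive operations, {\nbradj} and {\reorder}.
Their imbalance ratio is 4.237 and their amortized cost is constant,
but one update may start a cascade of operations. Chawachat and
Fakcharoenphol~\cite{CF} removed the cascade. Their algorithm calls each
primitive at most once per update and affects at most three nodes. In
return, the ratio grows to 7.464.

We show that this loss is unnecessary, and we find the best ratio that
three nodes allow. For every integer $r\ge1$, our algorithm maintains
\[
  \Max\le(1+1/r)\,\Min+C
\]
under arbitrary insertions and deletions, where $\Max$ and $\Min$ are
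the extreme loads and $C$ depends only on the initial load of a node.
After each update it affects at most $2r+1$ nodes, using at most $2r-1$
calls of {\nbradj} and one of {\reorder}. Its amortized cost is
$O(\min\{r,n\})$ (Theorem~\ref{thm:main}). For $r=1$ these are the
per-update limits of~\cite{CF}, and the ratio is 2.

Two lower bounds match this result. For large $n$, an algorithm that
affects at most $2r+1$ nodes per update cannot have a ratio below
$1+1/r$, however many keys it moves (Theorem~\ref{thm:width}). An
algorithm with ratio $1+1/r$ has amortized cost $\Omega(\min\{r,n\})$,
however many nodes it affects (Theorem~\ref{thm:costlb}).

The upper bound has two limitations. First, the definition of the ratio
in~\cite{CF} permits an additive constant, although the invariant stated
there has none. We do use this freedom: for small initial loads our
unoptimized proof gives $C=2\cdot10^{12}$. Second, we use the central
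server of their cost model for more than finding the extreme loads. If
several steps per update are acceptable, a short greedy rule avoids both
limitations and keeps $\Max\le(2+\varepsilon)\Min+2$ at amortized cost
$O(1/\varepsilon)$ (Theorem~\ref{thm:greedy}).

The main algorithm keeps a planned load for each node and has two
balancing steps.
\begin{enumerate}
\item \textbf{The {\correct} operation} moves $r$ boundaries to their
planned positions. Each of them passes over $O(1)$ keys.
\item \textbf{The {\exchange} operation} packs the keys of $r+1$
consecutive lightly loaded nodes into $r$ nodes. The released node joins
$r$ consecutive heavily loaded nodes and shares their keys.
\end{enumerate}

\textbf{Overview of the techniques.} At ratio $1+1/r$ an {\exchange} has
no multiplicative slack. The $r+1$ nodes must be at the bottom of the
allowed range of loads, and the $r$ nodes at the top. With one step per
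update, such runs of nodes have to be prepared in advance. Our main
observation is that the two runs have the same planned number of keys,
so an {\exchange} turns each kind into the other. We regard them as the
two forms of one object, a \emph{switch}. Using a switch does not use it
up, so a burst of requests for nodes creates no backlog of preparation.

We divide the nodes into groups of size $\Theta(r)$. Each group keeps a
few switches open to the whole system, and a counting argument shows
that both forms are always available. A group slowly builds new
switches, closes the old ones in the forms that give it the right number
of nodes, and then slowly dissolves them. This takes a number of updates
proportional to the average load, and these updates pay for the
exchanges.

\textbf{Organization.} Section~\ref{sec:related} surveys earlier work and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:heavy} gives
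the algorithm and its analysis when the average load stays above a
constant, and Section~\ref{sec:general} removes that assumption.
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:real}
discusses communication and gives the greedy rule.

\section{Related work}
\label{sec:related}

The closest results are those of Ganesan et al.~\cite{GBG} and of
Chawachat and Fakcharoenphol~\cite{CF}. We take the model and the
primitives from them, and Theorem~\ref{thm:greedy} uses a variant of
their quadratic potential. Ganesan et al.\ also show that {\nbradj} alone
forces amortized cost $\Omega(n)$. Our Theorem~\ref{thm:width} builds on
this idea, by showing that below ratio $1+1/r$ a step on $2r+1$ nodes
cannot usefully relocate a node. As we recall it, their paper further
remarks, without details, that balancing longer runs of nodes brings the
ratio close to 1. We therefore claim no novelty for that possibility.
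Our contribution is the exact ratio under a worst-case limit on the
affected nodes, together with the optimal cost.

Karger and Ruhl~\cite{KR} balance ordered items within a constant factor
by a randomized protocol. The D$^2$-tree of Brodal et al.~\cite{BSTZ}
combines a deterministic overlay with a weight-based balancing
mechanism.

Partitioning an ordered set has also been studied when the number of
parts may vary. Eppstein~\cite[Lemma~8]{Epp} maintains parts of bounded
size with $O(1)$ changed parts per update, and Bender et al.~\cite{BFGK}
maintain a history-independent partition. Turning $r$ full leaves into
$r+1$ is the idea of B$^*$-trees and their
generalizations~\cite[Section~6.2.4]{Knuth}, \cite{IK}. In these settings
a new part can simply be allocated. Here it must be released elsewhere
in the same step. The threshold 2 for splitting one interval at a time
goes back to de Bruijn and Erd\H{o}s~\cite{dBE}. Spreading a rebuild over
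many updates, and deleting lazily, are standard
techniques~\cite{Overmars} that we use as well.

\section{Problem setup, cost model and the earlier algorithm}
\label{sec:model}

\subsection{Problem setup}

There are $n$ nodes, arranged from left to right. Each owns an interval
of the key space, and the intervals partition that space in the same
order. A \emph{cut} is the boundary between two consecutive nodes. The
\emph{load} $L(u)$ is the number of keys of node $u$. We write $N$ for
the current number of keys, $\mu=N/n$ for the average load, and $\Max$
and $\Min$ for the extreme loads. Every node starts with $c_0\ge0$ keys,
where $c_0$ is a constant.

An \emph{update} inserts or deletes one key at its owner. Updates arrive
one at a time, and the algorithm may rebalance after each. It has
\emph{imbalance ratio} $\sigma$ if $\Max\le\sigma\Min+C$ after every
rebalancing, for a constant $C$ independent of $n$ and of the updates. A
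rebalancing \emph{affects} a node if it changes the node's interval. The
\emph{width} of an algorithm is the largest number of nodes it affects
after one update.

\subsection{The cost}

An update costs one unit, and so does each transfer of a key between
nodes. The amortized cost is the total cost divided by the number of
updates. As in~\cite[Section~3.2]{CF}, a central server records the
partition and provides global information. In our algorithm it also
keeps the bookkeeping described below. Section~\ref{sec:real} accounts
for this work.

\subsection{The algorithm of Chawachat and Fakcharoenphol}

The primitive {\nbradj} moves one cut, and so transfers keys between two
neighbors. The primitive {\reorder} takes a node whose interval is
empty, places it next to another node, and divides that node's interval
between the two at any chosen point.

The algorithm of~\cite{CF} compares the updated node with an extreme
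load. If the gap is too large, it does one of two things. It equalizes
two neighbors, or it empties one node into a neighbor and lets the empty
node take half of a heavy node. Its width is therefore 3.

We will move several cuts at once by means of the following fact. The
\emph{rank} of a cut in a run of consecutive nodes is the number of keys
of the run to its left.

\begin{lemma}\label{lem:move}
Let the inner cuts of a run with $S$ keys have ranks
$a_1\le\dots\le a_h$, and let $0\le a'_1\le\dots\le a'_h\le S$. The cuts
can be brought to the ranks $a'_i$ by $h$ calls of {\nbradj}, where the
call for cut $i$ moves $|a_i-a'_i|$ keys.
\end{lemma}

\begin{proof}
First move the cuts that go right, starting with the rightmost. When cut
$i$ moves, cut $i+1$ is at $\max\{a_{i+1},a'_{i+1}\}\ge a'_i$. Then move
the cuts that go left, starting with the leftmost. When cut $i$ moves,
cut $i-1$ is at $a'_{i-1}\le a'_i$. So no cut crosses another.
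\end{proof}

\section{The algorithm for the heavily loaded case}
\label{sec:heavy}

Fix an integer $r\ge1$ and put
\[
 q=2r+1,\qquad \rho=1/q,\qquad K=20q,\qquad E=2\cdot10^9 .
\]
Note that $(1+\rho)/(1-\rho)=1+1/r$. Let $\Lambda\ge40E$ be an integer.
In this section we assume that $\mu\ge\Lambda$ at all times and that we
may choose the initial loads. We also assume $n>K$ until the proof of
Theorem~\ref{thm:heavy}.

\subsection{Groups, plans and switches}

The nodes are divided into runs called \emph{groups}. The part of the key
space owned by a group does not change during the group's life. A group
with $S$ keys has \emph{weight} $w=S/\mu$, so the weights of all groups
sum to $n$.

Each node $u$ of a group has a real \emph{base} $b_u$. Let $B$ be the sum
of the bases in the group. The group also has a fixed set $F$ of
\emph{free} nodes. The \emph{share} of $u$ is
\[
 s_u=\begin{cases} b_u+x & \text{if }u\in F,\\ b_u&\text{otherwise,}\end{cases}
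 \qquad\text{where } x=\frac{w-B}{|F|}.
\]
The planned load of $u$ is $\mu s_u$. The planned loads in a group sum
to $S$.

For a cut $z$ of the group, let $R(z)$ be its rank in the group. Its
\emph{planned rank} $P(z)$ is the sum of the planned loads to its left in
the group, and its \emph{error} is $e(z)=R(z)-P(z)$. Let $B(z)$ be the
sum of the bases to its left, and $\varphi(z)$ the fraction of $F$ to its
left. Then
\begin{equation}\label{eq:error}
 e(z)=R(z)-\varphi(z)S-\mu\bigl(B(z)-\varphi(z)B\bigr).
\end{equation}
Both ends of a group have error 0. To \emph{set} a cut is to put it at
rank $\lfloor P(z)\rfloor$.

A \emph{switch} is a run of non-free nodes in one group that has one of
two forms. A \emph{heavy} switch has $r$ nodes of base $1+\rho$. A
\emph{light} switch has $r+1$ nodes of base $1-\rho$. Both forms have
the same total base:
\begin{equation}\label{eq:switch}
 r(1+\rho)=(r+1)(1-\rho)=(q-\rho)/2 .
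\end{equation}
The algorithm marks certain switches as \emph{open}. A \emph{pair}
consists of two adjacent switches. It has total base $q-\rho$, and
between $q-1$ and $q+1$ nodes.

\subsection{The Correct and Exchange operations}

Every group keeps its inner cuts in a first-in first-out queue. The
{\correct} operation takes the first $r$ cuts from this queue, sets
them, and returns them to the back.

The {\exchange} operation applies to an open light switch and an open
heavy switch, in the same group or in different groups. One node moves
from the first to the second. The bases are reassigned so that the first
becomes heavy and the second light. Each switch keeps its keys and stays
open. The new inner cuts of the two switches are set according to the new
bases. They join the back of their queues, and the old inner cuts leave
the queues. In terms of primitives, the operation is as follows.
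\begin{enumerate}
\item In the light switch, move the first $r-1$ inner cuts to their new
ranks and the last inner cut to the right end. This empties the last
node with $r$ calls of {\nbradj}.
\item Let $i=\lceil r/2\rceil$. By one {\reorder}, use the empty node to
divide the $i$-th node of the heavy switch at the rank of the $i$-th new
inner cut.
\item Move the other $r-1$ inner cuts of that switch to their new ranks.
\end{enumerate}
By~\eqref{eq:switch}, an {\exchange} does not change $S$, $B$ or $x$ in
any group. It also leaves unchanged the error of every cut that is not
inside one of the two switches.

\subsection{The life of a group}

\textbf{Birth.} A \emph{piece} is a run of nodes whose open switches form
exactly one pair. Its other nodes are \emph{plain}. Its \emph{nominal
size} is the number of plain nodes plus $q$.

A group is born from $j\in\{1,2,3\}$ adjacent pieces, and it
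\emph{inherits} their $2j$ open switches. The base of each node is
initialized to the share it had just before. Let $\kappa$ be the sum of
the nominal sizes, and let $w_0$ and $\mu_0$ be the values of $w$ and
$\mu$ at birth. The group fixes
\[
 k=\text{an integer nearest to }w_0,\qquad
 T=\lfloor\mu_0/10^4\rfloor,\qquad
 d=\begin{cases}1&\text{if }\kappa<3K,\\2&\text{otherwise.}\end{cases}
\]
It then chooses $d$ \emph{sites}, each a run of $q$ plain nodes. The
first site lies among the first $4q$ plain nodes. Such a run exists
because the inherited pairs divide these nodes into at most four runs. If
$d=2$, the second site lies among the last $4q$ plain nodes. The
remaining plain nodes form $F$, so $|F|=\kappa-(j+d)q$.

\textbf{Work.} A group advances when it receives a \emph{tick}. It goes
through three stages.
\begin{enumerate}
\item \emph{Build} ($T$ ticks). In $T$ equal increments, the bases of the
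free nodes move to 1. In each site, the bases of the first $r$ nodes move
to $1+\rho$ and those of the other $r+1$ nodes move to $1-\rho$. At the
end, each site becomes a pair of open switches.
\item \emph{Close} ($2j$ ticks). Each tick closes one inherited switch,
that is, removes its mark. The first $j+k-\kappa$ of them are closed in
the light form, and the rest in the heavy form. If the switch has the
wrong form, the tick first performs an {\exchange} with any open switch
of the opposite form.
\item \emph{Dissolve} ($T$ ticks). In $T$ equal increments, the bases of
the nodes of the closed switches move to 1.
\end{enumerate}
Every tick outside the Close stage calls {\correct} once, after changing
the bases.

\textbf{End.} After the last Dissolve tick the group \emph{finishes}. If
$d=1$, it is now one piece. If $d=2$, we divide it into two pieces right
after its $\lfloor|F|/2\rfloor$-th free node.

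If $d=1$, $k<K$, and no adjacent group is waiting, the group
\emph{waits}. It stays alive with its bases and free nodes, and its ticks
only call {\correct}. Otherwise the group ends. Each of its pieces forms
a new group together with the waiting groups adjacent to that piece. Each
such waiting group counts as one piece, and it ends too. Births and ends
move no keys.

\textbf{Ticks.} The living groups are kept in a first-in first-out queue,
which newborn groups join at the back. After an update falls in a group
$G$, we run {\dispatch}$(G)$. It produces at most one tick.

\begin{algorithm}[ht]
\textbf{Procedure} {\dispatch}$(G)$
\begin{algorithmic}[1]
\STATE Let this be the $i$-th update in $G$ since its birth, $i\ge1$.
\IF{$i\equiv2\pmod4$}
\STATE Tick $G$.
\ELSIF{$i\equiv3\pmod4$}
\STATE Tick the group to the left of $G$, if there is one.
\ELSIF{$i\equiv0\pmod4$}
\STATE Tick the group to the right of $G$, if there is one.
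\ELSE
\STATE The update is \emph{spare}. Flip a global bit.
\STATE If the bit is 1, move the first group of the queue to the back and tick it.
\STATE If the bit is 0, do nothing; the update is \emph{idle}.
\ENDIF
\end{algorithmic}
\end{algorithm}

\textbf{The initial state.} Divide the nodes into runs of between $K$ and
$2K$ nodes. In each run, the first $q$ nodes form an open heavy switch
and an open light switch, and all other nodes have base 1. Each run is
born as a group with $j=1$. A run of $\kappa$ nodes receives
$\kappa\Lambda$ keys, distributed so that all its cuts are set. Thus
$\mu=\Lambda$, and every load is at least $2\Lambda/3-1\ge\Lambda/2$.

\subsection{Analysis of the imbalance ratio for the heavily loaded case}

\subsubsection{Overview of the analysis}

Call a group \emph{sound} if the following conditions hold at its birth.
\begin{itemize}
\item[(a)] $K\le\kappa\le5K$.
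\item[(b)] $|w_0-\kappa|\le0.6j$ and $|w_0-B|\le1$.
\item[(c)] Every plain node has base in $[1-\rho/2,\,1+\rho/2]$.
\item[(d)] Every cut has $|e(z)|\le3E$.
\end{itemize}
The initial groups are sound, since they have $w_0=\kappa$ and
$B=\kappa-\rho$.

The choices of a sound group are well defined. It has at least $17q$
plain nodes, so its sites are disjoint and $|F|\ge15q$. When $d=2$, at
most $3q$ free nodes precede the first site and at most $3q$ follow the
second, so the final division separates the two sites. Also
$|k-\kappa|\le0.6j+0.5<j+1$. Hence $|k-\kappa|\le j$, and the number
$j+k-\kappa$ lies between 0 and $2j$.

We argue by induction on time. Lemmas~\ref{lem:schedule}--\ref{lem:birth}
assume that all groups born so far are sound and that all earlier
operations could be carried out. We first show that a group is ticked
often enough for its weight to stay almost constant. It follows that the
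shares are in the right range and that a partner for the next {\exchange}
exists. We then bound the errors, which shows that the next operation can
be carried out. Finally we show that the next groups to be born are
sound.

\subsubsection{Inside the life of a group}

Each of the at most five pairs or sites of a group has between $q-1$ and
$q+1$ nodes. So the number of nodes of the group is always within 5 of
$\kappa$, and lies in $[18q,102q]$. Hence at most
$\gamma=\lfloor n/(18q)\rfloor$ groups are alive at once, and
$\gamma\ge1$.

Consider all updates made to the system during the life of $G$. Break
this sequence after each update that ticks $G$. We call the parts the
\emph{periods} of $G$.

\begin{lemma}\label{lem:schedule}
Among any $t$ consecutive updates, at least $t/8-\gamma$ are idle. A
period of a group $G$ contains at most $n/q$ updates. At most four of
them fall in $G$, and at most four fall in any one group adjacent to $G$.
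\end{lemma}

\begin{proof}
Suppose that a group receives $m$ of the $t$ updates. If it is born
during these updates, at least $m/4$ of them are spare. Otherwise at
least $(m-3)/4$ are, and there are at most $\gamma$ such groups. So at
least $(t-3\gamma)/4$ updates are spare. Spare updates alternate between
being idle and ticking the front of the queue. Each kind therefore occurs
at least $t/8-3\gamma/8-1/2\ge t/8-\gamma$ times.

At most $\gamma-1$ groups are ahead of $G$ in the queue, and none
overtakes it. So $G$ is ticked within $16\gamma\le n/q$ updates. Finally,
among any four successive updates in one group, one ticks that group and
one ticks each of its neighbors.
\end{proof}

\begin{lemma}\label{lem:drift}
Throughout the life of a group, $|w-w_0|\le0.1$ and
$\mu\le2\cdot10^4\,T$. In particular,
\begin{equation}\label{eq:weight}
 |w-\kappa|\le0.6j+0.1<j\qquad\text{and}\qquad|w-k|\le0.6 .
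\end{equation}
\end{lemma}

\begin{proof}
Let $U=\mu_0/10^4$. The group $G$ finishes within $2T+6\le3U$ periods. In
one period $\mu$ changes by at most $1/q\le1/3$. So
$|\mu-\mu_0|\le\mu_0/10^4$ until $G$ finishes.

Suppose that $G$ then waits. It has at most $k+1\le K<n$ nodes: indeed,
after the Close stage the number of nodes outside the new pairs is
\begin{equation}\label{eq:count}
 |F|+2jr+(j+k-\kappa)=k-dq .
\end{equation}
So $G$ has a neighbor $H$, and $H$ is not waiting. Apply the first
paragraph to both groups at this moment. It shows that the average load
at the birth of $H$ was at most $2\mu_0$. Thus $H$ finishes within $6U$
of its own periods, and $G$ ends then at the latest.

The life of $G$ is therefore covered by at most $9U$ periods of $G$ or of
$H$. Let $S_0$ be the number of keys of $G$ at birth.
Lemma~\ref{lem:schedule} gives $|S-S_0|\le36U$ and
$|\mu-\mu_0|\le9U/q\le3U$. Since $w_0\le101q$,
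\[
 |w-w_0|=\frac{|(S-S_0)-w_0(\mu-\mu_0)|}{\mu}
 \le\frac{36U+909U}{9997U}<0.1 .
\]
Also $\mu\le10003U\le10003(T+1)\le2\cdot10^4\,T$.
\end{proof}

\begin{lemma}\label{lem:shares}
At all times $|x|\le\rho/2$, and all bases and shares lie in
$[1-\rho,\,1+\rho]$.
\end{lemma}

\begin{proof}
During the Build stage, $B$ moves linearly from its initial value to
$\kappa-(j+d)\rho$. It is constant during the Close stage. During the
Dissolve stage it moves linearly to $k-d\rho$, by~\eqref{eq:count}, and
it stays there. By (b) and Lemma~\ref{lem:drift}, the distances from the
current $w$ to these three values are at most $1.1$, $1.9+5/3$ and
$0.6+2/3$. Hence $|w-B|\le4$ and $|x|\le4/(15q)\le\rho/2$.

By (c), the base of a free node stays within $\rho/2$ of 1, so its share
stays within $\rho$ of 1. Every other share equals its base, which only
moves between values in $[1-\rho,1+\rho]$.
\end{proof}

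The next lemma shows that a group never has to wait for a node.

\begin{lemma}\label{lem:supply}
At all times there is an open light switch and an open heavy switch.
\end{lemma}

\begin{proof}
For a group, let $\lo$ be its number of nodes minus its number of open
light switches. Let $\hi$ be its number of nodes plus its number of open
heavy switches. An {\exchange} changes neither quantity in any group. We
claim that $\lo<w<\hi$.

Before the sites are opened, $[\lo,\hi]=[\kappa-j,\kappa+j]$, and the
claim follows from~\eqref{eq:weight}. Opening the sites widens this
interval to $[\kappa-j-d,\kappa+j+d]$. Closing a light switch raises
$\lo$ by one, and closing a heavy switch lowers $\hi$ by one. After
$j+k-\kappa$ closings of the first kind and $j-k+\kappa$ of the second,
the interval is $[k-d,k+d]$. So from the opening of the sites onward it
contains $[k-1,k+1]$, and the claim again follows from~\eqref{eq:weight}.

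Summing over all groups gives $\sum\lo<n<\sum\hi$. The number of open
light switches is $n-\sum\lo$, and the number of open heavy switches is
$\sum\hi-n$.
\end{proof}

\begin{lemma}\label{lem:error}
Every cut always has $|e(z)|\le4E$. Once its group has finished,
$|e(z)|\le E$. Every {\correct} can be carried out and moves at most
$4Er$ keys. Every {\exchange} can be carried out and moves at most
$4r\mu$ keys.
\end{lemma}

\begin{proof}
We bound the change of~\eqref{eq:error} during one period, as long as $z$
is not set. There are three contributions.
\begin{itemize}
\item An update in the group changes $R(z)-\varphi(z)S$ by at most 1.
These updates contribute at most 4.
\item Every update changes $\mu$ by $1/n$, and
$|B(z)-\varphi(z)B|\le B\le\frac43\cdot102q$. The at most $n/q$ updates
contribute at most 136.
\item The tick changes each base by at most $2\rho/T$. Each base has a
coefficient in $[-1,1]$ in $B(z)-\varphi(z)B$. So the tick contributes at
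most $\mu\cdot102q\cdot2\rho/T\le4.08\cdot10^6$.
\end{itemize}
The total is less than $D=5\cdot10^6$.

The group has fewer than $102q\le306r$ inner cuts, and all but at most
six of its ticks call {\correct}. So a cut that enters the queue is set,
or disappears, within 312 periods. A cut that has been set in this group
therefore has $|e(z)|\le1+312D\le E$ from then on. A cut that has not yet
been set has $|e(z)|\le3E+312D\le4E$, by (d). No cut of the latter kind
remains when the group finishes, because $T\ge312$.

Errors are thus at most $4E\le\mu/10$ in absolute value, whereas
consecutive planned ranks differ by at least $2\mu/3$. So a cut that is
being set does not reach a neighboring cut. This proves the claim for
{\correct}.

For the same reason, the new ranks in an {\exchange} are increasing and
lie inside their switches. Lemma~\ref{lem:move} therefore applies to
steps 1 and 3. For step 2, measure planned ranks from the left end of the
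heavy switch. Its $i$-th node extends from $(i-1)(1+\rho)\mu$ to
$i(1+\rho)\mu$, and the new cut is planned at $i(1-\rho)\mu$. Since
$2i\in\{r,r+1\}$, the two margins are
\[
 (1+\rho-2i\rho)\mu\ge\mu/2\qquad\text{and}\qquad2i\rho\mu\ge\mu/3 .
\]
Both exceed $4E+1$, so the new cut does lie inside that node.

The $h$-th old inner cut of either switch has planned displacement
$2h\rho\mu$ or $(1-(2h+1)\rho)\mu$, which is at most $\mu$. So each
{\nbradj} moves at most $\mu+8E$ keys. The {\reorder} moves at most one
load, that is, at most $4\mu/3+8E$ keys. Each of the $2r$ calls thus
moves at most $2\mu$ keys.
\end{proof}

\subsubsection{Transition between groups}

\begin{lemma}\label{lem:birth}
Every newborn group is sound.
\end{lemma}

\begin{proof}
We first examine the two kinds of pieces. The symbols in the two cases
refer to the old group.

\textbf{Case 1:} The piece is a whole group, finishing or waiting.
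By~\eqref{eq:count} its nominal size is $k$. We have
$K-3\le k\le3K+2$, and $k\le K-1$ if the group is waiting.
By~\eqref{eq:weight}, its weight is within $0.6$ of its nominal size.

\textbf{Case 2:} The piece is one part of a group with $d=2$. Then
$55q\le|F|\le97q$. The piece has $f$ free nodes, where
$|f-|F|/2|\le1/2$, and at most $3(q+1)\le4q$ other plain nodes. So its
nominal size $\nu$ lies in $[K,3K]$. Its shares sum to $\nu+fx-\rho$.
Since $|F|x=w-k+2\rho$,
\[
 |fx-\rho|\le\frac{|w-k|}2+\frac{|x|}2\le0.3+\frac1{12}.
\]
The dividing cut has error at most $E$. So the weight of the piece
differs from the sum of its shares by at most $E/\mu\le1/40$. Again the
weight is within $0.6$ of the nominal size.

A new group consists of one piece of the finishing group and at most two
waiting groups. Its $\kappa$ is at most $3K+2+2(K-1)=5K$. If it has one
piece, then $\kappa\ge K$ by Case 2 or by the rule for waiting. Otherwise
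$\kappa\ge2(K-3)\ge K$. This proves (a). Summing over the pieces gives
$|w_0-\kappa|\le0.6j$. At most one piece is as in Case 2, so the new
group has $|S-\mu B|\le E$. This completes (b). A plain node had share 1
or $1+x$ in its old group, which gives (c).

For (d), let $z$ be a cut of the new group. All old errors are at most
$E$, and at most one end of one piece has a nonzero old error. Hence
$|R(z)-\mu B(z)|\le2E$. By~\eqref{eq:error},
$|e(z)|\le2E+|S-\mu B|\le3E$.
\end{proof}

This closes the induction, and we can collect the guarantees.

\begin{theorem}\label{thm:heavy}
Let $n,r\ge1$ and $\Lambda\ge40E$ be integers. There are initial loads,
each at least $\Lambda/2$ and with sum $n\Lambda$, such that the
following hold on every update sequence that keeps $\mu\ge\Lambda$.
\begin{enumerate}
\item Every load lies in $[(1-\rho)\mu-8E,\ (1+\rho)\mu+8E]$.
\item The rebalancing after an update affects at most $2r+1$ nodes. It
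calls {\nbradj} at most $2r-1$ times and {\reorder} at most once.
\item Among any $t$ consecutive updates at least $t/8-n$ are idle, and
these cause no rebalancing.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n>K$. A load differs from its planned value by the difference of two
errors, so Lemmas~\ref{lem:shares} and~\ref{lem:error} give the first
claim. An update causes at most one tick, and a tick causes at most one
{\correct} or one {\exchange}. This gives the second claim. The third is
in Lemma~\ref{lem:schedule}.

For $n\le K$ we use neither groups nor switches. Every node starts with
$\Lambda$ keys, and the $i$-th cut has planned rank $i\mu$. Every second
update sets the next $\min\{r,n-1\}$ cuts in cyclic order, and the other
updates are idle. An update changes each error by at most 1. Since
$n\le60r$, each cut is set at least once in every 120 updates. So errors
never exceed 121, no cut reaches another, and all three claims follow.
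\end{proof}

\subsection{Cost of the algorithm in the heavily loaded case}

\begin{theorem}\label{thm:heavycost}
In the setting of Theorem~\ref{thm:heavy}, the first $m$ updates cost
$O(m\min\{r,n\})$ for every $m$. The hidden constant is absolute.
\end{theorem}

\begin{proof}
For $n\le K$, each update moves at most $121\min\{r,n\}$ keys. Let $n>K$,
so that $r<n$. A {\correct} costs $O(r)$. A group initiates at most six
exchanges. By Lemmas~\ref{lem:drift} and~\ref{lem:error}, each costs at
most $4r\mu=O(rT)$. Charge them evenly to the $T$ ticks of the group's
Build stage, which have already taken place. Every tick is charged
$O(r)$, and there are at most $m$ ticks.
\end{proof}

\section{The algorithm for the general case}
\label{sec:general}

We now start with $c_0$ keys per node and allow any updates, including
ones that empty the system.

\subsection{Placeholders}

Let $\Lambda=\max\{40E,2c_0\}$. Besides its keys, a node may hold
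\emph{placeholders}, which are recorded only as a number. Keys and
placeholders are both called \emph{items}. We add placeholders to obtain
the initial loads of Theorem~\ref{thm:heavy}. This is possible because
$c_0\le\Lambda/2$, and it moves no keys.

We run the algorithm of Section~\ref{sec:heavy} on the items. Its
decisions depend only on the item counts and on the nodes where updates
occur. When a primitive hands some items to an adjacent node, the sender
gives its placeholders first, and then the keys nearest to the receiver.
A sender that gives all its items gives its whole interval. Thus the keys
remain range-partitioned.

Updates are passed to this simulated algorithm by three rules.
\begin{enumerate}
\item If a key is deleted when there are exactly $n\Lambda$ items,
replace it by a placeholder at the same node. The simulation sees no
update.
\item Pass every other insertion or deletion to the simulation.
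\item Suppose that the update passed by rule 2 was idle, that there are
now more than $n\Lambda$ items, and that a placeholder exists. Then
delete one placeholder, as a second simulated update.
\end{enumerate}
The number of items never drops below $n\Lambda$, so
Theorems~\ref{thm:heavy} and~\ref{thm:heavycost} apply to the simulation.

\subsection{Analysis of the imbalance ratio and the cost}

\begin{lemma}\label{lem:placeholder}
If a placeholder exists after an update has been processed, then there
are at most $18n\Lambda$ items.
\end{lemma}

\begin{proof}
Consider the last moment at which there were exactly $n\Lambda$ items,
and let $t$ simulated updates have occurred since. No placeholder has
been created since that moment. So one has existed throughout, and at
most $n\Lambda$ have been deleted. Every idle update among the $t$ either
deletes a placeholder or, by rule 3, is followed at once by such a
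deletion. Hence $t/8-n\le2n\Lambda$, and $t\le17n\Lambda$. Each simulated
update adds at most one item.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n,r\ge1$, and let every node start with $c_0$ keys. In the model of
Section~\ref{sec:model}, there is a deterministic online algorithm with
the following properties on every sequence of insertions and deletions.
\begin{enumerate}
\item After every update, $\Max\le(1+1/r)\Min+C$, where
$C=\max\{2\cdot10^{12},\,50c_0\}$.
\item The width is at most $2r+1$. Each update is followed by at most
$2r-1$ calls of {\nbradj} and at most one call of {\reorder}.
\item The amortized cost is $O(\min\{r,n\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $C=25\Lambda$. If no placeholder exists, the items are the
keys, and Theorem~\ref{thm:heavy} gives
\[
 \Max\le(1+\rho)\mu+8E\le\frac{1+\rho}{1-\rho}(\Min+8E)+8E
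 \le\Bigl(1+\frac1r\Bigr)\Min+24E .
\]
Otherwise, by Lemma~\ref{lem:placeholder} and Theorem~\ref{thm:heavy}, no
node has more than $\frac43\cdot18\Lambda+8E\le C$ items. The first claim
holds in both cases.

An update causes at most two simulated updates, and if it causes two,
the first is idle. This proves the second claim. No primitive moves more
keys than items, so Theorem~\ref{thm:heavycost} proves the third.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section the key space is dense, for example an interval of
rationals. A rebalancing may produce any range partition, and it pays
only for the keys that change owner. Both proofs use a fixed sequence of
insertions and apply to every execution that keeps the stated balance.
They therefore also cover offline algorithms, and randomized algorithms
whose guarantees always hold. Amortized costs refer to the limit of long
sequences.

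\subsection{The imbalance ratio for a given width}

Consider one rebalancing, and suppose that all loads are positive before
and after it. The ranks that are cuts both before and after divide the
keys into \emph{segments}. Each segment is covered by some number of old
nodes and some number of new nodes. The keys of an unaffected node form a
whole segment, in which both numbers are 1. So in a segment where either
number exceeds 1, all the old nodes are affected.

\begin{lemma}\label{lem:rigid}
Suppose that a rebalancing affects at most $2r+1$ nodes, and that
$0<\Max\le\sigma'\Min$ before and after it, where $\sigma'<1+1/r$. Then
every segment has equally many old and new nodes.
\end{lemma}

\begin{proof}
Suppose not. The total number of nodes is fixed. So some segment has
$a+1$ old nodes and at most $a$ new ones, and another has $b$ old nodes
and at least $b+1$ new ones, where $a,b\ge1$. All these old nodes are
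affected, so $a+b\le2r$. Counting the keys of the two segments gives
\[
 (a+1)\Min_{\rm old}\le a\,\Max_{\rm new},\qquad
 (b+1)\Min_{\rm new}\le b\,\Max_{\rm old}.
\]
Multiply these inequalities. Since $1/a+1/b\ge2/r$ and $ab\le r^2$, we
obtain
\[
 \sigma'^2\ge\Bigl(1+\frac1a\Bigr)\Bigl(1+\frac1b\Bigr)
 \ge\Bigl(1+\frac1r\Bigr)^2,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:width}
Fix $r\ge1$, $1\le\sigma<1+1/r$ and $C\ge0$. For all sufficiently large
$n$, no algorithm of width at most $2r+1$ maintains
$\Max\le\sigma\Min+C$, even under insertions only. If $C$ is allowed to
depend on $n$, every such algorithm has amortized cost at least
$(n-1)/(16(2r+1)^2)$.
\end{theorem}

\begin{proof}
Let $q=2r+1$, and always insert a key larger than all present keys. Just
before and just after each rebalancing, $\Max\le\sigma\Min+C+1$, and so
$\Min\ge(\mu-C-1)/2$. Fix $\sigma'$ with $\sigma<\sigma'<1+1/r$. There is
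an integer $m>c_0$, depending only on $\sigma,\sigma',C$ and $c_0$, such
that $\mu\ge m$ implies $\Max\le\sigma'\Min$. From then on all loads lie
in $[\mu/2,2\mu]$, and Lemma~\ref{lem:rigid} applies.

The \emph{position} of a key is the index of its owner in left-to-right
order. Let $\Psi$ be the sum, over all keys, of $n$ minus the position.
Then
\begin{equation}\label{eq:psi}
 \frac\mu2\binom n2\le\Psi\le2\mu\binom n2 .
\end{equation}
An insertion goes to the last node and does not change $\Psi$. In a
rebalancing, every segment occupies the same positions before and after,
by Lemma~\ref{lem:rigid}. The segments with more than one node have at
most $q$ nodes in all. So at most $2q\mu$ keys change position, each by
less than $q$, and $|\Delta\Psi|\le2q^2\mu$.

While $\mu$ grows from $m$ to $8m$ there are $7mn$ insertions.
By~\eqref{eq:psi}, $\Psi$ grows by at least $mn(n-1)$. Hence
$mn(n-1)\le7mn\cdot16q^2m$, that is, $n\le1+112q^2m$. This proves the
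first statement.

For the second, suppose that a rebalancing moves $y$ keys. If
$y\ge\mu/2$, then $|\Delta\Psi|\le4q^2y$. If $y<\mu/2$, every node keeps
one of its keys, so the order of the nodes is unchanged. Then only moved
keys change position, and $|\Delta\Psi|\le qy$. In both cases a moved key
raises $\Psi$ by at most $4q^2$. By~\eqref{eq:psi}, $\Psi\ge(n-1)N/4$,
and the bound follows as $N$ grows.
\end{proof}

Thus the optimal imbalance ratio for width $2r+1$ is exactly $1+1/r$. For
width $2r+2$ our results only place it between $1+1/(r+1)$ and $1+1/r$.

\subsection{The cost for a given imbalance ratio}

\begin{theorem}\label{thm:costlb}
Every algorithm that maintains $\Max\le(1+1/r)\Min+C$ has amortized cost
$\Omega(\min\{r,n\})$, for any width and any $C$, even under insertions
only.
\end{theorem}

\begin{proof}
Let $h=\lfloor\min\{r,n\}/200\rfloor$. An update costs one unit, so we
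may assume $h\ge1$. Put $\varepsilon=1/(200h)$. Then $1/r$ and $1/n$ are
at most $\varepsilon$.

After $2n$ arbitrary insertions, we insert keys in batches. Let $N$ and
$\mu$ denote the values at the start of a batch. The batch inserts
$y=\lfloor\mu/2\rfloor$ keys directly after the key of rank
$g=\lfloor N/2\rfloor$. We show that at least $h\mu/5$ keys move during
the batch once $\mu$ is large. This gives amortized cost at least $2h/5$.

The batch raises the average load by at most $\varepsilon\mu/2$. So for
large $\mu$, all loads before and after the batch are within
$2\varepsilon\mu=\mu/(100h)$ of $\mu$. Call the cuts before the batch
old, and those after it new.

Select the last $h$ new cuts of rank at most $g$, and the first $h$ new
cuts of rank at least $g+y$. At most one new cut lies between these two
families. So the selected cuts are among $2h+1$ consecutive new cuts. If
the middle one has rank $b$, they are all within $\mu/100$ of
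$b+\mu\mathbb Z$. From now on, measure ranks among the old keys only. The
left family is within $\mu/100$ of $b+\mu\mathbb Z$, and the right family
is within $\mu/100$ of $b-y+\mu\mathbb Z$. Both are within $(h+0.01)\mu$
of $g$.

Let $a$ be the rank of the last old cut of rank at most $g$. Take this
cut and the $h+2$ old cuts on each side of it. All cuts chosen so far
exist because $n\ge200h$. These old cuts enclose both families, and they
are within $3\mu/100$ of $a+\mu\mathbb Z$.

The distances of $b$ and $b-y$ from $a+\mu\mathbb Z$ sum to at least $y$.
So in one family every cut is at distance at least
$y/2-4\mu/100\ge\mu/5$ from every old cut. Such a cut divides the old
keys of some node into two parts of at least $\mu/5$ keys each, and that
node has lost one of the parts. Two cuts of the family cannot divide the
same old node, since its load would then be at least $(2/5+0.99)\mu$.
Hence $h$ different nodes have each lost at least $\mu/5$ keys.
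\end{proof}

\section{The cost in real networks}
\label{sec:real}

The server in Theorem~\ref{thm:main} stores $O(n)$ numbers: the item
counts, the plans, the queues, and lists of the open switches and of the
nodes with placeholders. It receives one report per update. It then
examines a constant number of groups, which takes $O(r)$ arithmetic
operations, and orders at most $2r$ primitive calls. As in~\cite{GBG,CF},
the intervals can be indexed by a skip graph~\cite{AS}, where a partition
change takes $O(\log n)$ messages with high probability. We do not give a
decentralized version of the server. Our algorithm may also make small
boundary changes after a constant fraction of all updates.

When a bound on the width is not needed, a ratio close to 2 can be kept
with queries for the extreme loads alone. Fix $0<\varepsilon\le1$ and run
the following procedure after every update.

\begin{algorithm}[ht]
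\textbf{Procedure} \textsc{Greedy}
\begin{algorithmic}[1]
\WHILE{$\Max>(2+\varepsilon)\Min+2$}
\STATE Let $u$ have load $\Min$, let $v$ have load $\Max$, and let $u'$ be a neighbor of $u$.
\STATE Let $\Delta=\Max/2-\Min$.
\IF{$L(u')-L(u)\ge\Delta$}
\STATE Move $\lfloor(L(u')-L(u))/2\rfloor$ keys from $u'$ to $u$.
\ELSE
\STATE Empty $u$ into $u'$, and use {\reorder} to give $u$ exactly $\lfloor L(v)/2\rfloor$ keys of $v$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
For $0<\varepsilon\le1$, \textsc{Greedy} maintains
$\Max\le(2+\varepsilon)\Min+2$ under insertions and deletions, with
amortized cost $O(1/\varepsilon)$. It may take several steps after one
update.
\end{theorem}

\begin{proof}
Let $Q=\sum_u(L(u)-\mu)^2$. Consider one iteration, and write $M=\Max$
and $m=\Min$, so that $M=2(m+\Delta)$. The loop condition gives $M\ge3$,
$\Delta>1$ and $\Delta\ge\varepsilon M/6\ge\varepsilon(\mu+1)/8$.

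The first branch moves $y\ge1$ keys and lowers $Q$ by
$2y(L(u')-m-y)\ge\Delta y$. In the second branch $u'\ne v$, because
$M-m\ge\Delta$. This branch moves $y$ keys with
$1\le y\le m+M/2=M-\Delta$. It lowers $Q$ by
\[
 2\lfloor M/2\rfloor\lceil M/2\rceil-2mL(u')
 \ge\frac{M^2-1}2-2m(m+\Delta)=\Delta M-\frac12\ge\Delta y .
\]
So the loop terminates, and the potential $\Phi=Q/(\mu+1)$ drops by at
least $\varepsilon/8$ per moved key.

The potential is nonnegative and is initially 0. Before an update all
loads are at most $3(\mu+1)$, so $Q=O(n(\mu+1)^2)$. The update changes
$Q$ by $O(\mu+1)$, and it changes $1/(\mu+1)$ by $O(1/(n(\mu+1)^2))$. It
therefore raises $\Phi$ by $O(1)$, and the cost bound follows.
\end{proof}

\end{document}
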